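# Topologically Sorting Petri Net Components in Presburger

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly-connected components of the reachability graph of a Petri net can be described by a Presburger formula of doubly exponential size. The order between these components is much harder: it is not Presburger-definable in general, and deciding it is Ackermann-complete. We show that the components can nevertheless be topologically sorted at doubly exponential cost. Given a net with $d$ counters, we compute in exponential space a piecewise affine map from configurations to $\mathbb Z^{d+1}$. It never increases lexicographically along a step, and its level sets are exactly the components. Hence, whenever a run cannot be undone, an inductive invariant of doubly exponential size proves it. The map is moreover non-negative at every configuration from which no run visits infinitely many components. For $d\geq2$, Presburger maps with these three properties need $d+1$ coordinates in general. We deduce that deciding whether every run eventually stays in one component is EXPSPACE-complete when all initial configurations are allowed, and Ackermann-complete when one is given.

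## 1 Introduction

Many verification problems for Petri nets are questions about an infinite directed graph, the reachability graph. Paths in this graph are hard to understand. The reachability relation is not definable in Presburger arithmetic in general [8], and the reachability problem is Ackermann-complete [17, 5, 15]. Non-reachability is always witnessed by a Presburger inductive invariant ([12], see also [2]), but the lower bounds rule out any primitive recursive bound on the size of such invariants.

The strongly-connected components of the graph behave much better. Mutual reachability is a congruence on $\mathbb N^d$, so it is Presburger-definable [6]. Leroux proved that it is EXPSPACE-complete [13], and compiled it into a doubly exponential disjunction of systems of $O(d)$ linear constraints [16]. Related techniques have since been applied to structural liveness [9].

On a finite graph, one usually computes the components together with a topological order on them. The formula of [16] provides the components of a Petri net, and we ask whether a topological order can be compiled as well. This does not follow from the compatibility of reachability with addition. For instance, comparing the values of $x(1)+\sqrt2\,x(2)$ gives an order on $\mathbb N^2$ that is compatible with addition and has no Presburger linear extension. Presburger partial orders do have Presburger linear extensions [21], which embed definably in lexicographic orders [19], but reachability is not a Presburger relation. Lexicographic linear ranking functions [1, 3] do not suffice either, since an action can be irreversible at one configuration and reversible at a larger one.

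**Contribution.** For every Petri net with $d$ counters and entries at most $m$, we construct a piecewise affine map $\rho:\mathbb N^d\to\mathbb Z^{d+1}$ of size $(2m)^{(2d)^{O(d)}}$ that sorts the components topologically (Theorem 7). The equation $\rho(x)=\rho(y)$ defines mutual reachability, with a bound of the same shape as in [16]. The inequality $\rho(x)\geq_{\rm lex}\rho(y)$ gives something that, to our knowledge, was not available: inductive invariants of elementary size that separate any two components (Corollary 8). The sign of $\rho$ detects the runs that visit infinitely many components, which settles the complexity of termination up to reversible steps (Theorem 9).

Several ingredients are borrowed. Removing transitions with a linear function is classical [11, 1, 3]. Storing counters that cannot be pumped in the control state goes back to [10], and measuring progress by the dimension of the cycle space is done in [17]. We also use Rackoff's induction [20] and Leroux's analysis of reversible unfoldings [14, 16]. The main new step is to make every case distinction *monotone along runs*, so that the local ranking functions fit together into one global order.

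**Outline.** Part I introduces sorts, graphs and slopes. Part II contains the construction, its consequences and its limits. It relies on two lemmas whose proofs are postponed to Parts III and IV. Part V concludes with an open problem.

# Part I. Sorts, Graphs and Slopes

Norms are infinity norms, $e_i$ is the $i$th unit vector, and inputs are written in binary. We refer to [22] for Farkas' lemma, Carathéodory's theorem and Cramer's rule.

## 2 Sorts

A *Petri net* with $d\geq1$ counters is a finite set $A$ of *actions* $a=(a_-,a_+)\in\mathbb N^d\times\mathbb N^d$. We put $\Delta(a)=a_+-a_-$, and we let $m\geq 1$ bound all entries of all actions. *Configurations* are vectors of $\mathbb N^d$. There is a *step* $x\xrightarrow{a}y$ if $x\geq a_-$ and $y=x+\Delta(a)$. A *run* is a finite or infinite sequence of consecutive steps.

We write $x\xrightarrow{*}y$ for reachability and $x\leftrightarrow y$ for mutual reachability. As in [16], the classes of $\leftrightarrow$ are called *SCCCs* (strongly-connected components of configurations).

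A step from $x$ to $y$ is *irreversible* if $y$ does not reach $x$. A configuration is *divergent* if some run from it has infinitely many irreversible steps, or equivalently visits infinitely many SCCCs.

A *sort* of $A$ is a map $\rho:\mathbb N^d\to\mathbb Z^k$ such that:

- **(S1)** $x\xrightarrow{a}y$ implies $\rho(x)\geq_{\rm lex}\rho(y)$;
- **(S2)** $\rho(x)=\rho(y)$ implies $x\leftrightarrow y$.

The converse of (S2) follows from (S1). So a sort decreases strictly on exactly the irreversible steps. A sort is *grounded* if moreover:

- **(S3)** every $x$ with $\rho(x)\notin\mathbb N^k$ is divergent.

For example, the one-counter net with actions $(1,2)$ and $(3,2)$ has the SCCCs $\{0\}$, $\{1\}$ and $\{2,3,\dots\}$. A sort is constant on the last one and strictly larger at $1$, so it cannot be affine.

## 3 Graphs

For $I\subseteq\{1,\dots,d\}$, steps between vectors of $\mathbb N^I$ are defined by restricting the actions to $I$. A *graph* is a triple $G=(I,Q,T)$, where $Q\subseteq\mathbb N^I$ is a finite non-empty set of *states* and $T$ is a set of *transitions* $(p,a,q)\in Q\times A\times Q$ with $p\xrightarrow{a}q$. The unfoldings of [16] are the strongly-connected graphs. Counters outside $I$ are called *free*.

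The *configurations of $G$* are the $x\in\mathbb N^d$ with $x|_I\in Q$. A *$G$-step* is a step $x\xrightarrow{a}y$ with $(x|_I,a,y|_I)\in T$. We define $G$-runs, $\xrightarrow{*}_G$, $\leftrightarrow_G$, $G$-irreversibility and $G$-divergence using $G$-steps only. The net itself is the graph $G_A$ with $I=\emptyset$, one state, and one loop for each action.

The displacement $\Delta(\gamma)$ of a path $\gamma$ of $G$ is the sum of the displacements of its actions. We write
$$r=|Q|,\qquad D=(drm)^d.$$
A cycle is *short* if its length is at most $r$. Short cycles have displacements of norm at most $rm$, and the displacement of any cycle is a sum of displacements of short cycles. We let $L_G$ and $V_G$ be the lattice and the rational vector space spanned by these displacements. Every determinant of order at most $d$ with entries in $[-rm,rm]$ has absolute value at most $D$.

We often use the following observation.

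> **(★)** A counter that starts at $h+m\ell$ or above, with $h\geq 0$, does not block any sequence of $\ell$ actions, and ends at $h$ or above.

A graph $H$ is a *piece* of $G$ if its configurations and steps are configurations and steps of $G$, and every closed $G$-run through a configuration of $H$ is an $H$-run. In that case $H$-irreversible steps are $G$-irreversible. Hence *$H$-divergent configurations are $G$-divergent*.

## 4 Slopes

A *slope* of $G$ is a vector $w\in\mathbb Z^d$ such that $w\cdot\Delta(\theta)\leq0$ for every cycle $\theta$, with strict inequality for at least one cycle. It is *non-negative* if $w\in\mathbb N^d$.

**Lemma 1.** *If $G$ has a slope, it has one of norm at most $D$. The same holds for non-negative slopes.*

*Proof.* Fix a closed orthant containing the given slope, taking the non-negative orthant if possible. The vectors $u$ of this orthant with $u\cdot\Delta(\theta)\leq0$ for all short cycles $\theta$ form a pointed cone. By Cramer's rule, its extreme rays have integer generators of norm at most $D$. The given slope is a non-negative combination of these generators, so one of them is a slope. ∎

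Given a slope $w$, let $\pi_w(q)$ be the maximum of $w\cdot\Delta(\gamma)$ over the paths $\gamma$ starting at $q$, including the empty path. Removing a cycle does not decrease this quantity, so the maximum is attained by a path of length less than $r$. Every transition $(p,a,q)$ satisfies
$$\pi_w(p)\geq w\cdot\Delta(a)+\pi_w(q).$$
We call it *tight* when equality holds. Let $G_w$ be $G$ restricted to its tight transitions, and let
$$f_w(x)=w\cdot x+\pi_w(x|_I).$$

**Lemma 2.** *The function $f_w$ does not increase along $G$-steps, and the $G$-steps that preserve it are the $G_w$-steps. The graph $G_w$ is a piece of $G$, and $V_{G_w}\subseteq V_G\cap w^\perp\subsetneq V_G$. If $w$ is non-negative, so is $f_w$.*

*Proof.* A step along $(p,a,q)$ decreases $f_w$ by $\pi_w(p)-w\cdot\Delta(a)-\pi_w(q)$, which gives the first claim. The function is constant on a closed run, so $G_w$ is a piece. Summing the tightness equations along a cycle $\theta$ of $G_w$ gives $w\cdot\Delta(\theta)=0$, whereas $w$ does not vanish on $V_G$. The last claim holds because $\pi_w\geq0$. ∎

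# Part II. Paper Overview

We sort a graph recursively. As long as a non-negative slope exists, we use it to remove transitions. When there is none, configurations with large free counters are easy to analyse (Section 5). Configurations that are not connected to those in both directions lie in pieces with fewer free counters, and these pieces can be ordered (Section 6). Sections 7 and 8 assemble the sort, Section 9 applies it, and Section 10 gives lower bounds.

## 5 Deep Configurations

Let $G=(I,Q,T)$ be strongly-connected. A configuration of $G$ is *deep* if all its free counters are at least
$$\tau=3(d+1)mr^2D.$$

Fix a state $q_0$. For each state $q$, fix the displacement $v_q$ of a path of length less than $r$ from $q_0$ to $q$. Every path $\gamma$ from $p$ to $q$ satisfies
$$v_p+\Delta(\gamma)-v_q\in L_G, \tag{1}$$
since appending a path from $q$ to $q_0$ writes this vector as a difference of two cycle displacements. Put $\psi(x)=x-v_{x|_I}$ and call $\psi(x)+L_G$ the *coset* of $x$. By (1), $G$-steps preserve cosets.

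**Lemma 3.** *Let $G$ be strongly-connected and without non-negative slope.*

1. *If $G$ has a slope, every deep configuration is $G$-divergent.*
2. *If $G$ has no slope, then $x\xrightarrow{*}_Gy$ for all deep $x,y$ with the same coset.*

*Proof.* See Part III. ∎

## 6 Blocked Configurations

We keep $G$ and $\tau$ as above. Let $K$ be a set of free counters. A *$K$-witness* for a configuration $x$ of $G$ is a finite run over $\mathbb N^{I\cup K}$ that starts at $x|_{I\cup K}$, follows transitions of $G$, and ends with all counters of $K$ at least $\tau$. Counters outside $I\cup K$ are ignored.

Let $F_K$ be the set of configurations of $G$ without a $K$-witness. Then $F_\emptyset$ is empty, membership of $x$ in $F_K$ depends only on $x|_{I\cup K}$, and $F_K$ is closed under $G$-successors.

**Lemma 4.** *Let $k=|K|$, and let $x$ be a configuration of $G$.*

1. *If $x\notin F_K$, then $x$ has a $K$-witness of some length $\ell$ with $\tau+m\ell\leq\tau^{(k+1)!}$.*
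2. *If $i\in K$ and $x\in F_K\setminus F_{K\setminus\{i\}}$, then $x(i)<\tau^{k!}$.*

*Proof.* See Part IV. ∎

Reversing all actions and transitions yields sets $B_K$. They are closed under $G$-predecessors and satisfy the symmetric lemma.

The *truncation* of $x$ at $h$ is the vector $(\min(x(i),h))_i$.

**Lemma 5.** *There is a map $\kappa$ from the configurations of $G$ to $\{1,\dots,2^{d+1}\}$ that does not increase along $G$-steps, and a distinguished value, called* central, *such that:*

1. *If $\kappa(x)$ is central, then $x^-\xrightarrow{*}_Gx\xrightarrow{*}_Gx^+$ for some deep $x^-,x^+$.*
2. *For every other value $z$ taken by $\kappa$, some piece $H_z$ of $G$ contains all configurations of value $z$ and all $G$-steps between them. For some $k\geq1$, it has $k$ fewer free counters than $G$ and at most $r\tau^{k\cdot k!}$ states. Its transitions project to transitions of $G$.*
3. *$\kappa(x)$ depends only on $x|_I$ and on the truncation of $x$ at $\tau^{(d+1)!}$.*

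*Proof.* List the non-empty sets of free counters as $K_1,\dots,K_n$, by non-decreasing size. Define $\kappa(x)$ by the first case that applies:

- $\kappa(x)=j$, for the least $j$ such that $x\in F_{K_j}$;
- $\kappa(x)=2n+2-j$, for the least $j$ such that $x\in B_{K_j}$;
- $\kappa(x)=n+1$, which is the central value.

Consider a $G$-step from $x$ to $y$. If $\kappa(x)=j\leq n$, then $y\in F_{K_j}$, so $\kappa(y)\leq j$. If $\kappa(x)\geq n+1$ and $\kappa(y)=2n+2-j>n+1$, then $x\in B_{K_j}$, so $\kappa(x)\geq\kappa(y)$. In the remaining case, $\kappa(x)\geq n+1\geq\kappa(y)$. Hence $\kappa$ does not increase.

For item 1, a configuration with the central value lies in neither $F_J$ nor $B_J$, where $J$ is the set of all free counters.

For item 2, suppose $z=j\leq n$. The other case is symmetric. Let $K=K_j$, $k=|K|$ and
$$Y=F_K\setminus\bigcup_{i\in K}F_{K\setminus\{i\}}.$$
By minimality of $j$, the set $Y$ contains every configuration of value $z$. By Lemma 4(2), its projection to $I\cup K$ has at most $r\tau^{k\cdot k!}$ elements. Take them as the states of $H_z$, with all transitions between them that project to transitions of $G$.

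Membership in $Y$ depends only on the counters of $I\cup K$. So the configurations of $H_z$ are exactly those of $Y$, and its steps are exactly the $G$-steps inside $Y$. Each set $F_{K'}$ is closed under successors, so a closed $G$-run lies entirely inside or entirely outside it. The same is then true of $Y$, and $H_z$ is a piece.

Item 3 follows from Lemma 4(1) and (★): a witness of the stated length for $x$ can be replayed from any configuration with the same state and the same truncation. ∎

## 7 Sorting Words

We associate a finite word $W_G(x)$ with every configuration $x$ of a graph $G$. All choices below are made once for each graph, and slopes are chosen of norm at most $D$.

**Rule 1.** Suppose $G$ is not strongly-connected. Number its strongly-connected components $G_1,G_2,\dots$ so that no transition increases the number. If $x|_I$ lies in $G_j$, put $W_G(x)=(j,\,W_{G_j}(x))$.

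**Rule 2.** Suppose $G$ is strongly-connected and has a non-negative slope $w$. Put $W_G(x)=(f_w(x),\,W_{G_w}(x))$.

**Rule 3.** Otherwise, let $z=\kappa(x)$.

- **(a)** If $z$ is not central, put $W_G(x)=(z,\,W_{H_z}(x))$.
- **(b)** If $z$ is central and $G$ has a slope $w$, put $W_G(x)=(z,\,f_w(x),\,W_{G_w}(x))$.
- **(c)** If $z$ is central and $G$ has no slope, put $W_G(x)=(z,\,\psi(x)+L_G)$.

Let $\mu(G)$ be $2(d-|I|+\dim V_G)$, plus one if $G$ is not strongly-connected. No recursive call enlarges $V_G$, and each one decreases $\mu$. So the definition is well-founded, and a branch of the recursion starting at $G_A$ contains at most $4d+1$ graphs. Every word consists of integers followed by one coset.

**Proposition 6.** *Let $x,y$ be configurations of a graph $G$.*

1. *If there is a $G$-step from $x$ to $y$, then either $W_G(x)=W_G(y)$, or the first letters at which they differ are integers and the one of $y$ is smaller.*
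2. *If $W_G(x)=W_G(y)$, then $x\leftrightarrow_Gy$.*
3. *If $W_G(x)$ contains a negative integer, then $x$ is $G$-divergent.*

*Proof.* We use induction on $\mu(G)$.

(1) The component number, $f_w$ and $\kappa$ do not increase along $G$-steps. So we may assume that the rule produces the same integers for $x$ and $y$. In Rule 3(c) the words are then equal, because steps preserve cosets. In the other rules, the step is a step of the graph in the recursive call, by construction or by Lemmas 2 and 5. The induction hypothesis applies.

(2) If the rule calls a graph $H$, then $x\leftrightarrow_Hy$ by induction, and $H$-steps are $G$-steps. In Rule 3(c), Lemma 5(1) gives deep configurations with $x\xrightarrow{*}_Gx^+$ and $y^-\xrightarrow{*}_Gy$. They have the same coset, so $x^+\xrightarrow{*}_Gy^-$ by Lemma 3(2). Thus $x\xrightarrow{*}_Gy$, and symmetrically $y\xrightarrow{*}_Gx$.

(3) In Rule 3(b), $x$ reaches a deep configuration, so it is $G$-divergent by Lemma 3(1). The other rules produce non-negative integers. A negative one must therefore come from a recursive call to a piece $H$. Then $x$ is $H$-divergent by induction, and hence $G$-divergent. ∎

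## 8 Compiling the Sort in Presburger

A *cell* is a subset of $\mathbb N^d$, possibly empty, defined by a conjunction of at most $3d$ linear equations, inequalities and congruences.

**Theorem 7.** *There is an absolute constant $c$ with the following property. Let $A$ be a Petri net with $d\geq1$ counters and entries at most $m\geq 1$, and let*
$$s=(2m)^{(2d)^{cd}}.$$
*Then $A$ has a grounded sort $\rho:\mathbb N^d\to\mathbb Z^{d+1}$ such that $\mathbb N^d$ is a disjoint union of at most $s$ cells, on each of which $\rho$ is affine. All coefficients and moduli are integers of absolute value at most $s$. The cells and the affine maps can be listed in space polynomial in $\log s$.*

*Proof.* Call a number *moderate* if it is bounded by $(2m)^{(2d)^{O(d)}}$. This class is closed under products and under raising to a power $(2d)^{O(d)}$.

*Bounding the graphs.* For a graph with $r$ states, let $R=2dmr$, so that $\tau\leq R^{d+3}$. Only Rule 3(a) can increase $R$. When it removes $k$ free counters, the new value is at most
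$$R\,\tau^{k\cdot k!}\leq R^{(d+4)k^k}\leq R^{(d+4)^{2k}}.$$
Along a branch, these numbers $k$ add up to at most $d$. Every graph called from $G_A$ therefore satisfies $R\leq(2dm)^{(d+4)^{2d}}$. Its size, its numbers $D$ and $\tau^{(d+1)!}$, and the values of its function $\pi_w$ are all moderate.

*Encoding the coset.* Fix a branch from $G_A$ that ends with Rule 3(c) at a graph $G=(I,Q,T)$. Write $L=L_G$ and $V=V_G$, and let $w_1,\dots,w_k$ be the slopes used along the branch. Each $w_j$ vanishes on the cycle spaces of all later graphs, but not on that of its own graph. So these slopes are linearly independent elements of $V^\perp$. By Cramer's rule:

- they extend to a basis $w_1,\dots,w_t$ of $V^\perp$, with $t\leq d$, by integer vectors of norm at most $D$;
- there is an integer $1\leq N\leq D$ with $N(V\cap\mathbb Z^d)\subseteq L$.

For the second point, take a basis of $V$ made of displacements of short cycles, and let $N$ be the absolute value of a non-zero maximal minor. If $V=\{0\}$, take $N=1$.

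Let $\phi:\mathbb Z\to\mathbb N$ be the bijection with $\phi(z)=2z$ for $z\geq0$ and $\phi(z)=-2z-1$ for $z<0$. We replace the final coset of the word by the letters
$$\phi(w_{k+1}\cdot\psi(x)),\ \dots,\ \phi(w_t\cdot\psi(x)),\ \nu(x).$$
Here $\nu(x)$ is the lexicographically least vector of $\{0,\dots,N-1\}^d$ in $\psi(x)+L+N\mathbb Z^d$, read as an integer in base $N$. These letters are non-negative and depend only on the coset.

We claim that no information is lost. Suppose that $x$ and $y$ follow this branch and have the same new word. Let $u=\psi(y)-\psi(x)$, and let $\gamma$ be a path of $G$ from $x|_I$ to $y|_I$. For $j\leq k$, the path $\gamma$ projects to transitions that are tight for $w_j$. Using (1), we get
$$0=f_{w_j}(y)-f_{w_j}(x)=w_j\cdot(y-x-\Delta(\gamma))=w_j\cdot u.$$
For $j>k$ we have $w_j\cdot u=0$ because $\phi$ is injective. Hence $u\in V$. From $\nu(x)=\nu(y)$ we get $u=l+Nu'$ with $l\in L$ and $u'\in\mathbb Z^d$. Then $u'\in V$, so $Nu'\in L$ and $u\in L$. The two cosets are equal, as claimed. Proposition 6 thus remains true for the new words.

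*Packing the word.* Call the letters $f_{w_j}(x)$ and $\phi(w_j\cdot\psi(x))$ *linear*, and the other letters *indices*. A word has at most $d$ linear letters and at most $E=4d+2$ indices. All indices lie in $\{0,\dots,S-1\}$ for a moderate $S$. Write the word of $x$ as
$$b_0\,z_1\,b_1\cdots z_t\,b_t,$$
where the $z_j$ are the linear letters and the $b_j$ are possibly empty blocks of indices. For a block $b$, let $[b]=\sum_i b(i)S^{E-i}$, so that $0\leq[b]<S^E$. Define
$$\rho(x)=\big([b_0],\ S^Ez_1+[b_1],\ \dots,\ S^Ez_t+[b_t],\ 0,\dots,0\big)\in\mathbb Z^{d+1}.$$

A prefix of a word determines whether another letter follows, and whether that letter is linear. So two distinct words first differ at two letters of the same kind, and their images compare lexicographically as these two letters do. Moreover, $\rho(x)$ has a negative coordinate only if some $z_j$ is negative. Proposition 6 for $G_A$ now gives (S1), (S2) and (S3).

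*The cells.* Let $h$ be a moderate number exceeding $\tau^{(d+1)!}$ for every graph of the recursion. It also exceeds all entries of all states. By Lemma 5(3) and induction along the branch, the truncation of $x$ at $h$ determines its branch and its state in every graph of that branch. We fix:

- this truncation, with $d$ equations or inequalities;
- the residues of $x$ modulo the number $N$ of the branch, with $d$ congruences;
- whether $w_j\cdot\psi(x)\geq0$, for each $k<j\leq t$, with at most $d$ inequalities.

On the resulting cell, all indices are constant and all linear letters are affine. The number of cells and all coefficients are moderate.

*Space.* Given read access to a graph of the recursion, each of the following tasks takes space polynomial in $\log s$. We use Savitch's theorem whenever a path is guessed.

- Components are found by graph reachability, and are ordered by the number of states they reach.
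- The displacements of paths of length at most $r$ between two given states can be enumerated. This yields the vectors $v_q$, the functions $\pi_w$, a test for slopes and a basis of $V_G$. Slopes are then found by exhaustive search, and $N$ and $w_{k+1},\dots,w_t$ by linear algebra in dimension $d$.
- Membership of a truncated configuration in $F_K$ or $B_K$ is decided by guessing a witness, using Lemma 4(1). This yields $\kappa$ and the graphs $H_z$.
- Membership in $L+N\mathbb Z^d$ is a reachability question in $(\mathbb Z/N\mathbb Z)^d$.

We do not store the graphs. Each bit of a graph is recomputed from its parent when needed, and the recursion has depth $O(d)$. It remains to enumerate the truncations, residues and signs. ∎

An *inductive invariant* is a set of configurations that is closed under steps.

**Corollary 8.** *There is a quantifier-free Presburger formula $\Phi(x,y)$, made of at most $(d+2)s^2$ disjuncts with $O(d)$ constraints each and coefficients of absolute value at most $2s$, such that:*

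1. *$\Phi$ defines a total preorder, and $x\leftrightarrow y$ is equivalent to $\Phi(x,y)\wedge\Phi(y,x)$.*
2. *For every $x$, the set $\{y\mid\Phi(x,y)\}$ is an inductive invariant containing $x$.*
3. *If $x\not\leftrightarrow y$, the invariant of one of them excludes the other. If in addition $y\xrightarrow{*}x$, the invariant of $x$ excludes $y$.*

*Proof.* Let $\Phi$ express $\rho(x)\geq_{\rm lex}\rho(y)$. It has one disjunct for each pair of cells and each position of the first difference, or absence of a difference. The three items follow from (S1) and (S2). ∎

For fixed $d$, the size of $\Phi$ is polynomial in $m$.

## 9 Termination up to Reversible Steps

A net has no divergent configuration exactly when every run eventually stays in one SCCC. The sort of Theorem 7 is a complete ranking function for this property.

**Theorem 9.** *Let $\rho$ be the sort of Theorem 7.*

1. *A configuration is divergent if, and only if, it reaches some $y$ with $\rho(y)\notin\mathbb N^{d+1}$.*
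2. *Deciding whether a given net has a divergent configuration is EXPSPACE-complete.*
3. *Deciding whether a given configuration of a given net is divergent is Ackermann-complete.*

*Proof.* (1) Such a $y$ is divergent by (S3), and so is every configuration that reaches it. Conversely, $\rho$ decreases infinitely often along a run with infinitely many irreversible steps. It therefore leaves the well-ordered set $\mathbb N^{d+1}$.

(2) By (1), it suffices to test, for each cell and each coordinate of $\rho$, whether that coordinate is negative somewhere on the cell. Each test is an integer program of size polynomial in $\log s$. So the problem is in EXPSPACE.

Call a net *symmetric* if it contains $(a_+,a_-)$ whenever it contains $(a_-,a_+)$. Given a symmetric net $P$ and configurations $u,v$, it is EXPSPACE-hard to decide whether $u$ *covers* $v$, that is, reaches some $x\geq v$ [4, 18]. Add to $P$ a new counter and two actions
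$$\mathit{inc}=((u,0),(u,1)),\qquad \mathit{dec}=((v,1),(v,0)).$$
Along any run, the old counters stay in a single SCCC $C$ of $P$.

If $u$ does not cover $v$, then $\mathit{dec}$ is never enabled on a run from $(u,0)$. Iterating $\mathit{inc}$ shows that $(u,0)$ is divergent.

Suppose that $u$ covers $v$. If $C$ has an element above $u$, it also has one above $v$. Both new actions can then be undone, so all steps of the run are reversible. If $C$ has no element above $u$, the run never uses $\mathit{inc}$. It then uses $\mathit{dec}$ finitely often, and its other steps are reversible. So no configuration is divergent. As EXPSPACE is closed under complement, hardness follows.

(3) By (1), the problem is to reach a semilinear set that is computable in elementary time. Reaching a linear set reduces to ordinary reachability, by adding a final phase that subtracts periods. The upper bound follows from [17].

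For the lower bound, we reduce from the question whether $u\xrightarrow{*}v$ in a net $P$ [5, 15]. Add two counters $\alpha,\beta$ and three phases, represented by one token on three further counters.

- In phase 1, $\alpha$ can be incremented and decremented, and the net may move to phase 2.
- In phase 2, the actions of $P$ are available, and each also decrements $\alpha$. The net may move to phase 3 by subtracting $v$.
- In phase 3, $\beta$ can be incremented. It can be decremented provided that some counter of $P$ is positive.

Start in phase 1 from $u$, with $\alpha=\beta=0$. A run that stays in phase 1 has only reversible steps, and no infinite run stays in phase 2. Steps within phase 3 are irreversible exactly when all counters of $P$ are zero. So the initial configuration is divergent if, and only if, $u\xrightarrow{*}v$ in $P$. ∎

## 10 Lower Bounds

We first show that the number of coordinates in Theorem 7 is optimal.

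**Proposition 10.** *For every $d\geq2$, some net with $d$ counters has no Presburger-definable grounded sort with fewer than $d+1$ coordinates.*

*Proof.* Let $\mathbf 1=(1,\dots,1)$. Take the actions $(\mathbf 1,\mathbf 1+e_i)$ for all $i$, and $(\mathbf 1,\mathbf 1+e_1-e_2)$. Every step increases $x(1)+\sum_ix(i)$. So SCCCs are singletons and sorts are injective.

Let $\rho$ be a Presburger grounded sort with $k$ coordinates. By iterating the last action, every configuration reaches a deadlock. By (S3) and (S1), the first coordinate of $\rho$ is therefore non-negative everywhere. Choose $x\geq\mathbf 1$ minimizing it among the configurations above $\mathbf 1$.

All of $x+\mathbb N^d$ is reachable from $x$, so the first coordinate is constant on this set. The other $k-1$ coordinates are thus injective on $x+\{1,\dots,n\}^d$. Presburger functions grow at most linearly, so $n^d=O(n^{k-1})$. ∎

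Next, a doubly exponential $s$ is needed even without (S3).

**Proposition 11.** *For every $n$ there is a net with $O(n)$ counters and entries $O(1)$ such that every sort given by integer affine maps on cells uses a coefficient of absolute value $2^{2^{\Omega(n)}}$.*

*Proof.* Mayr and Meyer [18] construct symmetric nets with these parameters, and configurations $x\leftrightarrow y$ with $\|x\|\leq1$ and $\|y\|\geq2^{2^n}$, such that $x$ reaches no configuration strictly above itself. By Dickson's lemma and symmetry, the SCCC of $x$ is finite.

Let $\sigma$ bound the coefficients of the sort. Intersect the cell of $y$ with the level set of $\rho(x)$. The result consists of the integer points of a polyhedron that satisfy some congruences, and the polyhedron has integer data bounded by $(d+2)\sigma$. This set is finite and non-empty. So the polyhedron is bounded, since otherwise a multiple of a recession direction would produce infinitely many points. Cramer's rule for its vertices gives $\|y\|\leq d!\,((d+2)\sigma)^d$. ∎

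Finally, the elementary bound depends on our freedom to order incomparable SCCCs. Any one admissible comparison can be prescribed, but the bound is then lost.

**Proposition 12.** *If $x$ does not reach $y$, some Presburger-definable sort satisfies $\rho(x)<_{\rm lex}\rho(y)$. No primitive recursive function of the size of $(A,x,y)$ bounds the size of a smallest formula defining such a sort.*

*Proof.* By [12], some Presburger inductive invariant contains $x$ and not $y$. Prepend the indicator function of its complement to the sort of Theorem 7.

Conversely, any function satisfying (S1) and $\rho(x)<_{\rm lex}\rho(y)$ proves that $x$ does not reach $y$. Whether a formula defines such a function is expressed by a Presburger sentence, and so is decidable in elementary time. A primitive recursive size bound would thus give a primitive recursive algorithm for reachability, contradicting [5, 15]. ∎

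# Part III. Proof of Lemma 3

Throughout this part, $G$ is strongly-connected and has no non-negative slope. Up to the value of the threshold, item 2 of the lemma is Leroux's result on structurally-reversible unfoldings [14, 16]. We follow his argument, and adapt its first step so that it also yields item 1.

## 11 A Cycle Through All States

**Lemma 13.** *Every short cycle $\theta$ belongs to a list of at most $(d+1)D$ short cycles, with repetitions allowed, whose total displacement is non-negative. If $G$ has no slope, the total displacement can be made zero.*

*Proof.* Let $C$ be the cone generated by the displacements of short cycles, together with $-e_1,\dots,-e_d$ if $G$ has a slope. Suppose that $-\Delta(\theta)\notin C$. Farkas' lemma gives an integer vector $w$ that is non-positive on $C$ and satisfies $w\cdot\Delta(\theta)<0$. This is a slope, and it is non-negative if the vectors $-e_i$ were included. In both cases we have a contradiction.

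By Carathéodory's theorem, $-\Delta(\theta)$ is therefore a non-negative combination of at most $d$ linearly independent generators $g_j$. Cramer's rule gives integers $1\leq n_0\leq D$ and $0\leq n_j\leq D$ such that
$$n_0\Delta(\theta)+\sum_jn_jg_j=0.$$
Dropping the generators of the form $-e_i$ leaves the required list. ∎

Put $Z=(d+1)r^2D$, so that $\tau=3mZ$.

**Lemma 14.** *Some cycle $\omega$ of length at most $Z$ visits all states and satisfies $\Delta(\omega)\geq0$. If $G$ has no slope, we can take $\Delta(\omega)=0$. If $G$ has a slope $w$, we can take $w\cdot\Delta(\omega)<0$.*

*Proof.* Choose $r-1$ transitions that form a spanning tree when directions are ignored, and a short cycle through each of them. If a slope $w$ is given, also choose a short cycle $\theta$ with $w\cdot\Delta(\theta)<0$.

Apply Lemma 13 to each of these at most $r$ cycles, and collect all transitions of all the lists, with multiplicities. The resulting multigraph is balanced, is connected on $Q$, and has at most $Z$ edges. Let $\omega$ be an Euler cycle of it. Its displacement is the sum of the displacements of the lists. The last claim holds because $w$ is non-positive on every cycle and negative on $\theta$. ∎

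## 12 Proof of Lemma 3

Suppose that $G$ has a slope $w$, and let $x$ be deep. Rotate $\omega$ so that it starts at $x|_I$. By (★) it can be fired from $x$. It leads to $x+\Delta(\omega)\geq x$, so it can be repeated forever. Each repetition decreases $f_w$, and therefore contains a $G$-irreversible step by Lemma 2. This proves item 1.

Suppose now that $G$ has no slope, and let $x,y$ be deep with the same coset. Fire from $x$ a path of length less than $r$ to $q=y|_I$. It leads to a configuration $x_0$ whose free counters are at least $\tau-rm$. By (1), the vector $z=y-x_0$ belongs to $L_G$.

By Lemma 13, the opposite of the displacement of a short cycle is a sum of such displacements. Hence $z=z_1+\dots+z_k$, where each $z_j$ is the displacement of a short cycle. If $k=0$ we are done.

We use the Steinitz lemma [7]: vectors of $\mathbb R^d$ with sum zero and norm at most $M$ can be ordered so that all partial sums have norm at most $dM$. Apply it to the vectors $z_j-z/k$, whose norms are at most $2rm$. After reordering, each point
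$$x_j=x_0+z_1+\dots+z_j$$
is within distance $2drm$ of the segment from $x_0$ to $y$. Its free counters are therefore at least
$$\tau-(2d+1)rm\ \geq\ m(Z+r).$$

Rotate $\omega$ so that it starts at $q$, and insert in it the short cycle of displacement $z_j$. This gives a cycle on $q$ of displacement $z_j$ and length at most $Z+r$. By (★), it leads from $x_{j-1}$ to $x_j$. Thus $x\xrightarrow{*}_Gx_k=y$, which proves item 2. ∎

# Part IV. Proof of Lemma 4

## 13 Short Witnesses

This is Rackoff's induction [20] on $k=|K|$. For $k=0$, the empty run is a witness and item 2 is vacuous. Let $k\geq1$ and $\beta=\tau^{k!}$.

Suppose that $i\in K$, $x\notin F_{K\setminus\{i\}}$ and $x(i)\geq\beta$. By induction, $x$ has a $(K\setminus\{i\})$-witness of length $\ell'$ with $\tau+m\ell'\leq\beta$. By (★), the same transitions form a $K$-witness. This proves item 2.

For item 1, take a shortest $K$-witness for $x$, of length $\ell$. It repeats no vector, so it contains at most $r\beta^k$ vectors in which all counters of $K$ are below $\beta$. If it contains no other vector, then $\ell\leq r\beta^k$.

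Otherwise, after at most $r\beta^k$ steps it reaches a vector with some counter $i\in K$ at least $\beta$. The rest of the run projects to a $(K\setminus\{i\})$-witness. By the argument for item 2, it can be replaced by a $K$-witness of length $\ell'$ with $\tau+m\ell'\leq\beta$.

In both cases, since $\beta\geq\tau\geq2mr$,
$$\tau+m\ell\ \leq\ \beta+mr\beta^k\ \leq\ \beta^{k+1}=\tau^{(k+1)!}.\qquad∎$$

# Part V. Conclusion

The SCCCs of a Petri net can be topologically sorted by a Presburger function of doubly exponential size, although the order being extended is Ackermann-complete. This single function names the SCCCs, separates them by inductive invariants, and is a ranking function for irreversible steps on all non-divergent configurations.

For a Petri net extended with a stack, reachability between configurations with an empty stack is still a preorder compatible with addition. Its mutual reachability relation is therefore Presburger-definable by [6]. Our construction relies on finite unfoldings and does not apply to that model. We leave open whether such nets have Presburger sorts, and how large these would have to be.
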